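# THE COST OF DISCOVERY WITH EARLY INFORMATION: A CONVEX FORMULA AND AN ENTROPY LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collecting all $d$ equally likely answers of a generator takes about $d\ln d$ complete attempts. Partial traces and paid checks can lower this cost, but a policy must then decide which attempts to inspect, pause, resume, or finish. We study a known finite model in which each attempt yields at most one answer, and checks from a fixed list report on the attempt itself. Answer probabilities, prices, and noise are otherwise arbitrary. We show that the optimal expected cost of full discovery equals the value of a convex program over single-attempt procedures, up to an additive $O(L\log\log N)$. Here $L$ is the cost of producing each answer once in expectation. The parameter $N$ bounds the number of answers, the number of inspection choices, and the cost of finding any one answer. For equally likely answers and a bounded number of fixed-price operations per attempt, the error is of lower order, with two consequences. If the answer's surprisal concentrates at each stage of a trace, discovery costs, to first order, $d$ times the area under the answer-entropy curve. If checks are conditionally independent and their normalized information has a common limit law across answers, we find the exact price below which they lower the leading cost. Finally, in the general model, keeping paused attempts saves a factor of $\Theta(\log\log N)$ in the worst case.

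## 1 INTRODUCTION

Repeated sampling finds a model's first answers quickly and its last answers slowly. Late in the search, almost every attempt repeats something already collected. An unfinished attempt often hints at where it is going, so some repeats can be dropped before they are paid for in full.

Anonymous (2027) study this saving in their account of semantic coverage. For equally likely classes and a binary novelty flag with fresh noise, they determine the cost of discovery up to constants that depend on the flag. For unequal probabilities and buffered candidates, they point to a dynamic program over the missing classes and all candidate information.

A text preview differs from a novelty flag. It describes the attempt's content, its errors may persist, and an attempt that looks useless now may later be the cheapest route to a missing answer. We ask three questions about such information: **how much does discovery cost, when does a check change that cost, and what is gained by keeping unfinished work?**

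**Finding the cost of discovery.** One convex program replaces the dynamic program, up to a doubly logarithmic multiple of a first-moment lower bound (Thm. 1). A policy achieving this accuracy has two phases. It first works on candidates without consulting the collection. It then pursues each missing class as though no other class mattered.

**Knowing which information matters.** Suppose classes are equally likely and each candidate has a bounded number of fixed-price operations. If surprisal concentrates, a block of the trace must be generated about $d$ times the entropy that remains before it (Thm. 2). For conditionally independent checks with a limiting information law, what matters is how often a check reveals a constant fraction of the answer's entropy (Thm. 3).

**Keeping unfinished work.** A policy that handles one candidate at a time, and never returns to it, loses at most a doubly logarithmic factor. Some models force this loss (Thm. 4).

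## 2 DISCOVERY AND THE VALUE OF UNFINISHED WORK

### 2.1 WHAT A POLICY MAY DO

There are $d$ useful classes and finitely many *sources*, such as prompts. Each source supplies unlimited independent candidates. A candidate has a hidden realization, drawn from its source's known finite distribution. The realization fixes its class $Y\in\{0,1,\dots,d\}$, where $0$ means useless. It also fixes the report of every *operation* in the source's finite list.

An operation can be applied once to a candidate, after its prerequisite operations. Its price may depend on the reports of those prerequisites. We scale prices to be at least one. A report may *finish* the candidate: it then shows and delivers $Y$, and no further operation is possible. We assume that every useful class can be delivered.

Generating the next block of a trace is an operation, as is forecasting its answer, calling a verifier, or completing it directly. Repetitions of a check are listed as successive operations. Reports on one candidate may have any joint distribution.

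A *policy* may interleave operations on any number of candidates, using everything it has seen. Let $T^*$ be the infimum expected cost among policies that deliver all $d$ classes with probability one.

Call a set of operations *closed* if it contains the prerequisites of its members. Let $n$ count the closed sets, summed over sources. A trace of $D$ successive blocks has $n=D+1$, however many different texts it can produce.

### 2.2 PRICING AN UNFINISHED CANDIDATE

A *procedure* $\sigma$ is a deterministic rule for one fresh candidate. It picks a source, applies at least one operation, and chooses further operations using only that candidate's reports. It may leave the candidate unfinished. Its expected price is $\operatorname{cost}(\sigma)$.

A *plan* $y$ assigns weights $y_\sigma\ge0$ to the finitely many procedures. Running it applies each $\sigma$ to an independent $\operatorname{Poisson}(y_\sigma)$ number of candidates. This has expected price $\operatorname{cost}(y)=\sum_\sigma y_\sigma\operatorname{cost}(\sigma)$.

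Repeating the best procedure for class $u$ delivers it at expected cost
$$\pi_u=\min_\sigma\frac{\operatorname{cost}(\sigma)}{\Pr(\sigma\text{ delivers }u)}.$$
Let $L$ be the least cost of a plan that delivers every class at least once in expectation, and put $N=\max\{16,d,n,\pi_1,\dots,\pi_d\}$. App. A shows that
$$\max_u\pi_u\le L\le T^*\le(1+\ln d)L. \tag{1}$$

A candidate's *state* $v$ records its source and reports. Suppose a reward $\theta$ were offered for delivering $u$ from this candidate. Define its net value per unit of reward:
$$g_{u,\theta}(v)=\max\Big\{\Pr(u\text{ is delivered})-\frac{\mathbb E[\text{further price}]}{\theta}\Big\}. \tag{2}$$
The maximum is over continuations from $v$, including doing nothing. A candidate that has already delivered $u$ has value one. For a plan, put
$$y(u,\theta)=\sum_\sigma y_\sigma\,\mathbb E\,g_{u,\theta}(\text{state where }\sigma\text{ stops}),
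\qquad I_u(y)=\int_0^{\pi_u}e^{-y(u,\theta)}\,d\theta .$$
Thus $y(u,\theta)$ measures the supply of routes to $u$ at price $\theta$. The integral $I_u(y)$ estimates what remains to be paid for $u$ after running the plan.

## 3 WHAT EARLY INFORMATION IS WORTH

### 3.1 How much does discovery cost?

Balancing a plan's price against the work it leaves gives the convex program
$$\Psi=\min_y\Big\{\operatorname{cost}(y)+\sum_{u=1}^d I_u(y)\Big\}. \tag{3}$$
This program tracks neither the missing classes nor a pool of paused candidates.

**Theorem 1 (cost of discovery).** There is a universal constant $K$ such that every model of Sec. 2.1 satisfies
$$\boxed{\,|T^*-\Psi|\le K L\ln\ln N.\,} \tag{4}$$
Expected cost at most $T^*+KL\ln\ln N$ is achieved by running one plan and then pursuing each missing class separately. There are models with $d\to\infty$ in which $\Psi-T^*\ge(1-o(1))L\ln\ln N$.

Eq. (1) leaves a factor of $\ln d$ undecided. Thm. 1 identifies the leading term, including its constant, whenever $T^*/L$ grows faster than $\ln\ln N$. In every case, the two-phase policy is within a factor $O(\ln\ln N)$ of optimal.

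For example, take equally likely classes. Suppose a required preview of price $c$ names the class, after which completion costs $C$. A candidate previewed as $u$ has $g_{u,\theta}=(1-C/\theta)_+$. Buying $d\ln d$ previews leaves $I_u=O(1)$ and gives $cd\ln d+O(d)$. The logarithm multiplies only the preview price.

The difficult direction is the lower bound, because a policy can choose checks after seeing which classes are missing. We reward operations for making missing classes cheaper to reach, and increase a class's weight while it stays out of reach. Every successful policy must earn nearly $\Psi$. A concentration argument shows that no policy earns much more than it pays (App. C).

### 3.2 Which parts of a trace must be repeated?

Consider one source whose class is uniform on $\{1,\dots,d\}$. A trace has $D$ successive blocks with prices $c_0,\dots,c_{D-1}$, and the last block finishes it. Both $D$ and the prices stay fixed as $d$ grows. Let $V_t$ be the first $t$ blocks, and let $P_t$ be the posterior probability of the true class given $V_t$. Entropy is measured in nats.

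**Theorem 2 (entropy law).** Suppose that, for each $t$, the ratio $-\ln P_t/\ln d$ converges in probability to a constant $\beta_t$, conditionally on $Y=u$ and uniformly in $u$. Then
$$\boxed{\,T^*=d\sum_{t=0}^{D-1}c_t\,H(Y\mid V_t)+o(d\ln d).\,} \tag{5}$$

The sum is the area under the curve of remaining answer entropy against computation spent. The classical coupon collector is the flat curve, which stays at $\ln d$ until the attempt ends.

Take a trace of 100 unit-price blocks. If only the last block is informative, discovery costs about $100\,d\ln d$. If only the fifth is informative and it names the answer, the cost is about $5\,d\ln d$. If every block reveals an equal share of the answer, the cost is about $50.5\,d\ln d$. The distribution of finished answers is the same in all three cases.

### 3.3 When does a check change the leading cost?

Again take one source with a uniform class. Completion is always available at price $C$. There are finitely many kinds of check, each repeatable a bounded number of times, and none finishes a candidate. Check $j$ costs $c_j$. Given $Y=u$, its reports have law $Q_j(\cdot\mid u)$, independently of all other reports. The menu size, repetition limits, and prices stay fixed as $d$ grows.

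For a report $R$ with marginal law $\bar Q_j$, its information about the true class is
$$\iota_j=\ln\frac{Q_j(R\mid Y)}{\bar Q_j(R)}.$$

**Theorem 3 (price boundary for discovery).** Suppose each $\iota_j/\ln d$ converges in distribution to a variable $Z_j$, conditionally on $Y=u$ and uniformly in $u$. Put $\alpha_j=\Pr(Z_j>0)$. Then
$$\boxed{\,\limsup_{d\to\infty}\frac{T^*}{d\ln d}<C\iff c_j<\alpha_jC\ \text{ for some }j.\,} \tag{6}$$
Moreover, $T^*\ge(\gamma-o(1))\,d\ln d$, where $\gamma=\min\{C,\min_jc_j/\alpha_j\}$ and $c_j/0=\infty$.

In this setting, a check with a bounded number of possible reports has $\alpha_j=0$. Such checks cannot lower the leading cost at any fixed positive price.

Suppose instead that the only check names the true class with probability $\alpha$, and otherwise names a uniformly random class. At check price $c$, discovery costs $(\min\{C,c/\alpha\}+o(1))\,d\ln d$ (App. D.3).

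### 3.4 What is gained by keeping unfinished work?

Paused candidates occupy memory. Let $T_{\rm one}$ be the optimal expected cost when opening a fresh candidate permanently discards the previous one. Such a policy may still consult the collection.

**Theorem 4 (value of pausing).** For a universal constant $K$, every model of Sec. 2.1 satisfies
$$\boxed{\,T_{\rm one}\le K\,T^*\ln\ln N.\,} \tag{7}$$
There are models with $d\to\infty$, one source, and two operations in which $T_{\rm one}=\Omega(T^*\ln\ln N)$.

In the lower construction, a preview reveals both the class and its completion price. A policy with a pool can wait for the cheapest offer for each class. A policy without one must decide before knowing whether a cheaper offer will arrive (App. E).

## 4 RELATED WORK

Anonymous (2027) introduce the two-price discovery question and prove an exact price boundary for the *first* useful completion. Thm. 3 gives a boundary for the leading cost of *full* discovery. Eq. (2) extends the potential used in their proof, and follows the reservation values of Weitzman (1979) and Dumitriu et al. (2003).

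Gupta et al. (2019) combine staged inspection with set cover, where each set is fixed and its cost is uncertain. Bowers et al. (2025) allow choices of inspection and give constant-factor, one-at-a-time policies for reward maximization under matroid constraints. Both use the reduction of a policy to single-candidate rules that appears in App. A. Here that reduction gives only $L$.

Stochastic covering (Goemans & Vondrák, 2006; Al-Thani et al., 2022) and distribution tailoring (Nargesian et al., 2021) reveal an outcome in one purchase. The general covering guarantees lose a logarithmic factor, as large as the whole gap in Eq. (1).

Without early information and with one source, Eq. (3) reduces to the bound of Lai & Robbins (1976) on an expected maximum. Buying shared work and then serving leftovers individually appears in universal set cover (Grandoni et al., 2013). The doubling rounds in App. E.1 follow Crutchfield et al. (2008). Gonzàlez i Català et al. (2026) estimate answer distributions along reasoning prefixes, the object that enters Eq. (5).

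## 5 DISCUSSION AND CONCLUSION

Up to the error in Eq. (4), discovery separates into shared work that ignores the collection and work for one missing class at a time. For the traces of Thm. 2, the leading cost depends only on how quickly the answer's entropy falls.

The results concern expected cost, a known model, and one class per candidate. Checks come from a fixed list. The novelty flag of Anonymous (2027) asks a different question for each collection, so representing it would require $n\ge2^d$ and make Eq. (4) uninformative. Our theorems therefore do not imply their bounds for that flag.

## APPENDICES

App. A collects elementary facts. Apps. B and C prove Thm. 1, App. D proves Thms. 2 and 3, and App. E proves Thm. 4.

Throughout, $\ell=\ln N$ and $p_u(v)=\Pr(Y=u\mid v)$. We write $z=(u,\theta)$, and $\int\cdot\,dz$ means $\sum_u\int_0^{\pi_u}\cdot\,d\theta$.

## A VALUES, PLANS, AND POLICIES

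**The value of a state.** By Eq. (2), $g_{u,\theta}(v)$ is continuous and nondecreasing in $\theta$, and lies in $[0,p_u(v)]$. For $\theta\le1$ it is the indicator that $u$ has been delivered; we use this value at $\theta=0$ too. It is less than one at unfinished states. It is zero at fresh candidates when $\theta<\pi_u$.

Let an operation $o$ of price $c$ move $v$ to $v'$. Put $h_z(v,o)=\mathbb E g_z(v')-g_z(v)$. Then
$$0\le h_z\le c/\theta,\qquad h_z\le p_u(v)-g_z(v)\le p_u(v)\,(1-g_z(v)). \tag{A1}$$
For nonnegativity, note that a continuation from $v$ can still be followed after $o$, at no greater price. If $o$ finishes the candidate, it delivers the only class that continuation could deliver. The bound $c/\theta$ holds because applying $o$ and then continuing optimally is one continuation from $v$. The remaining bounds use $g_z\le p_u\le1$ and $\mathbb E p_u(v')=p_u(v)$.

Since $c\ge1$ and $\pi_u\le N$,
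$$\int_0^{\pi_u}h_{u,\theta}\,d\theta\le\int_0^N\min\{1,c/\theta\}\,d\theta\le2\ell c. \tag{A2}$$

**Every policy induces a plan.** Number each source's candidates in the order they are opened. Fix the policy's randomness and all realizations except that of candidate $i$. The policy then either leaves $i$ unopened or applies a fixed procedure to it.

Let $y'_\sigma$ be the expected number of candidates assigned procedure $\sigma$ in this way. For a policy of finite expected cost, the plan $y'$ has the same cost and the same expected deliveries. Telescoping $g_z$ along each candidate gives, for $\theta<\pi_u$,
$$y'(z)=\mathbb E\sum_{\text{operations}}h_z. \tag{A3}$$

**Proof of Eq. (1).** The induced plan shows that $L\le T^*$. Let $y^L$ attain $L$. Then $y^L(z)\ge1$, so for every plan $y$ and $x\ge0$,
$$I_u(y+xy^L)\le e^{-x}I_u(y). \tag{A4}$$
Every procedure costs at least $\pi_u$ times its probability of delivering $u$, so $\pi_u\le L$. Running $(\ln d)y^L$ misses each class with probability at most $1/d$. Collecting the leftovers separately therefore costs at most $L$ in expectation. □

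## B A TWO-PHASE POLICY

Fix a plan $y$. For $x>0$, let $\theta_u(x)$ be the least $\theta\in[0,\pi_u)$ with $y(u,\theta)\ge x$, or $\pi_u$ if there is none. The integrand of $I_u$ exceeds $e^{-x}$ below this point, so
$$\theta_u(x)\le e^xI_u(y). \tag{B1}$$

The *$(u,\theta)$-continuation* of a candidate is a fixed maximizer in Eq. (2), from the state where the plan left it. For $\theta\le1$ it does nothing. If its success probability is $f$, then $f\ge g_{u,\theta}$ and its expected price is at most $\theta f$. A candidate that has already delivered $u$ counts as a success.

We always follow this continuation from that original state, and read for free any report bought in the meantime. Other work can then only reduce its price or deliver the class sooner. Its nominal success and price depend only on the candidate's procedure and realization.

Run $y$. For each class $u$, go through levels $j=1,\dots,\lceil\ell\rceil$ while $u$ is missing:

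- If $\theta_u(j)=\pi_u$, collect $u$ from fresh candidates at expected cost $\pi_u$.
- Otherwise, mark the plan's candidates independently with a common probability. Choose it so that the expected number of marked candidates with successful $(u,\theta_u(j))$-continuations is exactly $j$. Run the continuations of all marked candidates.

If $u$ is still missing after the last level, collect it from fresh candidates.

In the second case, the level-$j$ continuations have total expected nominal price at most $j\theta_u(j)$. For $j>1$, a candidate's continuation is run only if no *other* candidate succeeded at level $j-1$.

The Mecke formula (Last & Penrose, 2017) states that a Poisson process $\Pi$ of intensity $\nu$ satisfies, for $f\ge0$,
$$\mathbb E\sum_{x\in\Pi}f(x,\Pi\setminus x)=\int\mathbb E f(x,\Pi)\,\nu(dx).$$
Apply it to the candidates together with their marks. Level $j$ costs at most $j\theta_u(j)e^{-(j-1)}\le ejI_u(y)$ in expectation, by Eq. (B1). The same bound holds in the first case.

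A class survives all levels with probability at most $1/N$. The total expected cost is thus at most
$$\operatorname{cost}(y)+4\ell^2\sum_uI_u(y)+L.$$
Take a minimizer of Eq. (3) and add $\ln(4\ell^2)\,y^L$. By Eq. (A4), the resulting policy has expected cost at most
$$\Psi+O(L\ln\ell). \tag{B2}$$

## C THE LOWER BOUND FOR ALL POLICIES

### C.1 Rewards from the convex program

Set
$$\varepsilon=\ell^{-2},\qquad\eta=\varepsilon/2,\qquad s=6\ell^2,\qquad\kappa=48\ell^5.$$
Let $y$ minimize $\operatorname{cost}(y)+\kappa^{-1}\sum_uI_u(y)$, with value $\Psi_\kappa$. A minimizer exists because every procedure costs at least one. We will prove
$$\Psi_\kappa\le T^*+O(L). \tag{C1}$$
Eq. (A4) gives $\Psi\le\Psi_\kappa+L\ln\kappa$. Hence Eqs. (B2) and (C1) imply the first two claims of Thm. 1.

Put $a_z=e^{-y(z)}/\kappa$ and $\lambda_z=\min\{y(z),\ell\}$. First-order optimality gives
$$\int a_z\,y'(z)\,dz\le\operatorname{cost}(y')\quad\text{for every plan }y', \tag{C2}$$
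with equality at $y'=y$. Taking $y'=y^L$ shows that $\int a_z\,dz\le L$. Also $a_z(y(z)-\ell)_+\le1/N$, and the domain has measure $\sum_u\pi_u\le NL$. Therefore
$$\Psi_\kappa=\int a_z(y(z)+1)\,dz\le\int a_z\lambda_z\,dz+2L. \tag{C3}$$

### C.2 Every successful policy earns the reward

Fix a policy that collects all classes almost surely and then stops. Suppose its expected cost is $T\le2T^*$.

For the analysis, split each operation of price $c$ into *ticks*. A tick costs $\eta c$ and independently makes the operation take effect with probability $\eta$. Ticks repeat until it does. For any $f\ge0$, the expected sum of $\eta f(v,o)$ over ticks equals the expected sum of $f(v,o)$ over operations.

Let $\mathcal F_t$ be the history before tick $t$. It includes the chosen candidate $i_t$, its state $v_t$, and the chosen operation. Write $h_z(t)$ and $c(t)$ for that operation's drift and price; both are zero after the policy stops. Define
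$$\rho_z(t)=\frac{\eta h_z(t)}{1-g_z(v_t)},\qquad
\Lambda_z(t)=\sum_{t'<t}\rho_z(t'),\qquad
S_z(t)=\prod_k\big(1-g_z(\text{state of }k\text{ at }t)\big).$$
Unopened candidates contribute a factor of one. By Eq. (A1), $\rho_z(t)\le\eta p_u(v_t)$. Moreover,
$$\mathbb E[S_z(t+1)\mid\mathcal F_t]=(1-\rho_z(t))S_z(t).$$
The weights and total reward are
$$A_z(t)=a_ze^{(1-\varepsilon)\Lambda_z(t)}\mathbf 1\{\Lambda_z(t)<\lambda_z\}\le\frac1\kappa,
\qquad R=\sum_t\int A_z(t)S_z(t)\rho_z(t)\,dz .$$
On every path,
$$R\le\kappa^{-1}\int(\lambda_z+1)\,dz\le NL. \tag{C4}$$

**Lemma C1.** $\int a_z\lambda_z\,dz\le(1+\eta\ell)\,e^{\varepsilon\ell}\,\mathbb ER$.

*Proof.* Fix $z$ and drop it from the notation. The bounded process $Se^{\Lambda}(\lambda-\Lambda)_+$ starts at $\lambda$. It ends at zero, since delivering $u$ makes $S=0$.

When $\Lambda\ge\lambda$, its expected decrease in one tick is zero. Otherwise, using $(1-\rho)e^\rho\ge1-\rho^2$, the decrease is
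$$Se^\Lambda\big[(\lambda-\Lambda)-(1-\rho)e^\rho(\lambda-\Lambda-\rho)_+\big]
\le Se^\Lambda(\rho+\rho^2\lambda)\le(1+\eta\ell)Se^\Lambda\rho .$$
In this case $ae^\Lambda\le e^{\varepsilon\ell}A$. Multiply by $a$, sum over ticks, take expectations, and integrate over $z$. □

### C.3 The weights do not pile up on one operation

An operation's drift depends on its candidate's realization, so we separate that candidate from the others. Let $\Lambda^i$ be the part of $\Lambda$ due to ticks on candidate $i$. Define $A^{-i}$ using $\Lambda-\Lambda^i$ in place of $\Lambda$. Define $S^{-i}$ by omitting the factor of $i$.

**Lemma C2.** Let $q_z\ge0$ depend only on the realization of candidate $i$. Suppose $\int_0^{\pi_u}q_{u,\theta}\,d\theta\le2\ell$ for every $u$. Then, with probability at least $1-N^{-6}$,
$$\int q_zA^{-i}_z(t)S^{-i}_z(t)\,dz\le\int q_za_z\,dz+\frac1\ell\qquad\text{for all }t.$$

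*Proof.* Condition on the realization of $i$. This does not change the transition laws of other candidates.

At time $t$, give every candidate $k\ne i$ an independent auxiliary draw $(U_k,\Theta_k)$ with
$$\Pr(U_k=u,\ \Theta_k\le\theta)=g_{u,\theta}(\text{state of }k)\qquad(\theta<\pi_u).$$
The remaining mass goes to $U_k=0$. This is a probability law because $g$ is nondecreasing in $\theta$, $g_z\le p_u$, and $\sum_up_u\le1$. Say that $k$ *strikes* $z$ if $U_k=u$ and $\Theta_k\le\theta$. Put
$$W=\int q_zA^{-i}_z(t)\,\mathbf 1\{z\text{ is not struck}\}\,dz .$$
Let $M_t$ be the average of $e^{sW}$ over these draws. Jensen's inequality gives
$$M_t\ge\exp\Big(s\int q_zA^{-i}_z(t)S^{-i}_z(t)\,dz\Big),
\qquad\text{while}\qquad M_0\le\exp\Big(s\int q_za_z\,dz\Big).$$
By Ville's inequality, a nonnegative supermartingale ever reaches $x$ times its initial value with probability at most $1/x$. Since $e^{s/\ell}=N^6$, it suffices to show that $M_t$ is a supermartingale.

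A tick on $i$ leaves $M_t$ unchanged. Consider a tick on $k\ne i$, and fix the draws of all other candidates. Put
$$B_z=q_zA_z^{-i}(t)\,\mathbf 1\{\text{no other candidate strikes }z\},\qquad W^\circ=\int B_z\,dz.$$
For each $u$,
$$s\int_0^{\pi_u}B_{u,\theta}\,d\theta\le\frac{2\ell s}{\kappa}=\frac\varepsilon4=:\delta .$$
Let $F(B,g)$ be the average of $e^{sW}$ when the draw of $k$ has law $g$. With $b_{u,\theta}=\int_\theta^{\pi_u}B_{u,\phi}\,d\phi$, we have
$$F(B,g)=e^{sW^\circ}\Big(1-s\int g_zB_ze^{-sb_z}\,dz\Big). \tag{C5}$$
Indeed, $1-e^{-sb_{u,\Theta}}=\int_\Theta^{\pi_u}sB_{u,\theta}e^{-sb_{u,\theta}}\,d\theta$.

Thus $F$ is affine in $g$, so fluctuations in the candidate's values average out exactly. The updated weights $B'$ are known before the tick's outcome. The expected next value is therefore $F(B',\bar g)$, where $\bar g=g+\eta h$. This $\bar g$ is a valid law, being an average of valid laws.

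Put $\mu=\eta\int B_zh_z\,dz$. First change only the law. Eq. (C5) gives
$$F(B,\bar g)-F(B,g)\le-(1-\delta)\,s\mu\,e^{sW^\circ}.$$

Now change the weights. Since $\rho_z\le\eta=\varepsilon/2$,
$$B'_z\le B_ze^{(1-\varepsilon)\rho_z}\le B_z\big(1+(1-\varepsilon/2)\rho_z\big).$$
Hence $W$ increases by at most
$$G=(1-\varepsilon/2)\int B_z\rho_z\,\mathbf 1\{k\text{ does not strike }z\}\,dz.$$
The bound $\rho_z\le\eta p_u$ gives $sG\le\delta$. Under the law $\bar g\ge g$, the mean of $G$ is at most $(1-\varepsilon/2)\mu$, because $\rho_z(1-g_z)=\eta h_z$. Using $W\le W^\circ$ and $e^x-1\le(1+\delta)x$ on $[0,\delta]$,
$$F(B',\bar g)-F(B,\bar g)\le(1+\delta)(1-\varepsilon/2)\,s\mu\,e^{sW^\circ}.$$
The two changes sum to at most $(2\delta-\varepsilon/2)\,s\mu\,e^{sW^\circ}=0$. Averaging over the other draws completes the proof. □

### C.4 No policy earns much more than it pays

Consider the first $\lfloor N^3\rfloor$ candidates of every source. For each, consider every closed set that would leave it unfinished and every operation then available. Its realization determines the resulting state, price $c$, and drift $h$. By Eq. (A2), Lem. C2 applies with $q=h/c$.

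There are at most $N^3n^2\le N^5$ such choices. Since $T\le2\sum_u\pi_u\le2N^2$, the policy uses more than $N^3$ operations with probability at most $2/N$. Outside an event of probability $3/N$, every tick therefore satisfies
$$\int A_z^{-i_t}(t)S_z^{-i_t}(t)h_z(t)\,dz\le\int a_zh_z(t)\,dz+c(t)/\ell. \tag{C6}$$

It remains to restore the active candidate. If $A_z>0$, then $A_z^{-i}\ge A_z(1-\Lambda_z^i)$. So $A_z\le A^{-i}_z+\Lambda^i_z/\kappa$ in every case. With $i=i_t$,
$$A_zS_z\rho_z=\eta A_zS_z^{-i}h_z\le\eta A_z^{-i}S_z^{-i}h_z+\eta\Lambda^i_zh_z/\kappa. \tag{C7}$$

Given $\mathcal F_t$, the expected sum of $\eta h_z$ over later ticks on $i_t$ is at most $p_u(v_t)-g_z(v_t)$. This holds because these terms are the nonnegative drifts of $g_z$, which stays below the martingale $p_u$. Exchange the order of the two ticks in $\sum_t\Lambda^{i_t}_z(t)h_z(t)$ and apply Eqs. (A1) and (A2):
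$$
\begin{aligned}
\mathbb E\sum_t\int\eta\Lambda_z^{i_t}(t)h_z(t)\,dz
&\le\mathbb E\sum_t\int\rho_z(t)\,p_u(v_t)\,(1-g_z(v_t))\,dz\\
&=\mathbb E\sum_t\eta\int p_u(v_t)h_z(t)\,dz\ \le\ 2\ell T.
\end{aligned}
$$

Eqs. (A3) and (C2) give $\mathbb E\sum_t\eta\int a_zh_z(t)\,dz\le T$. Use Eqs. (C6) and (C7) outside the exceptional event, and Eq. (C4) on it:
$$\mathbb ER\le T+T/\ell+2\ell T/\kappa+3L.$$
Apply Lem. C1 and let $T$ decrease to $T^*$. Then
$$\int a_z\lambda_z\,dz\le(1+O(1/\ell))\,T^*+O(L)\le T^*+O(L),$$
since $T^*\le(1+\ell)L$. Eq. (C3) now gives Eq. (C1). □

### C.5 The error term is needed

Let $b=\lfloor d/\ln d\rfloor$. For every set of $b$ classes, include a source with one unit-price operation that delivers a uniform member of that set. Then $L=d$, $\pi_u=b$, and $n\le2^{d+1}$.

By Jensen's inequality,
$$\Psi\ge\min_t\{t+db\,e^{-t/d}\}=d(1+\ln b).$$
While at least $b$ classes are missing, a policy can obtain a new one with every operation. It can collect the rest from one source at expected cost at most $b(1+\ln b)$. So $T^*=O(d)$, and
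$$\Psi-T^*\ge(1-o(1))\,d\ln d\ge(1-o(1))\,L\ln\ln N.$$
This completes the proof of Thm. 1. □

## D EQUALLY LIKELY CLASSES

### D.1 From prices to posteriors

In Thms. 2 and 3, a candidate can be finished within a fixed total price $\bar C$, and $n$ is bounded. Hence $d\le\pi_u\le L\le\bar Cd$ and $N=O(d)$. The error in Eq. (4) is $O(d\ln\ln d)$.

For a plan and $x\in[0,1]$, let $m_u(x)$ be the expected number of class-$u$ candidates it leaves at states with $p_u\ge d^{-x}$. Finished candidates are included.

**Lemma D1.**

1. If a plan $y$ has $m_u(x)\ge x\ln d$ for all $u$ and $x$, then $T^*\le\operatorname{cost}(y)+O(d\ln\ln d)$.
2. Some plan of cost at most $T^*+O(d\ln\ln d)$ has $\sum_um_u(x)\ge x\,d\ln d$ for all $x$.

*Proof.* For $\theta\ge1$, Eq. (2) gives
$$(p_u-\bar C/\theta)_+\le g_{u,\theta}\le p_u\mathbf 1\{p_u\ge1/\theta\}. \tag{D1}$$
The lower bound finishes the candidate. The upper bound uses the fact that any further operation costs at least one.

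For the first claim, $g_{u,\theta}\ge(1-1/\ell)p_u$ whenever $p_u\ge\bar C\ell/\theta$. For $\bar C\ell\le\theta<\pi_u$, the hypothesis gives
$$y(u,\theta)\ge(1-1/\ell)\ln\frac{\theta}{\bar C\ell}\ge\ln\frac{\theta}{\bar C\ell}-1.$$
So $I_u(y)=O(\ell^2)$. Add $(2\ln\ell)\,y^L$ and apply Eqs. (A4) and (4).

For the second claim, take a minimizer of Eq. (3). Monotonicity in $\theta$, Eq. (D1), and Jensen's inequality give
$$\Psi\ge\sum_ud^xe^{-m_u(x)}\ge d^{1+x}\exp\Big(-\frac1d\sum_um_u(x)\Big).$$
Since $\Psi=O(d\ln d)$, we get $\sum_um_u(x)\ge x\,d\ln d-O(d\ln\ln d)$, uniformly in $x$. Adding $O(\ln\ln d)\,y^L$ removes the deficit. □

The plan in the second claim has total weight $O(d\ln d)$. An event of probability $o(1)$, uniformly over procedures, thus affects only $o(d\ln d)$ of its candidates in expectation.

### D.2 The entropy law

Since $\Pr(P_t\le x/d)\le x$, the nonnegative variables $-\ln P_t/\ln d$ are uniformly integrable. Thus $H(Y\mid V_t)=(\beta_t+o(1))\ln d$. Conditioning reduces entropy, so $1=\beta_0\ge\dots\ge\beta_D=0$. Fix $\xi>0$.

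For the upper bound, give weight $(1+\xi)(\beta_t-\beta_{t+1})\,d\ln d$ to stopping after $t+1$ blocks. Give additional weight $\xi d\ln d$ to finishing.

For large $d$, every $t$ with $\beta_{t+1}\le x-\xi$ contributes at least $(\beta_t-\beta_{t+1})\ln d$ to each $m_u(x)$. These contributions telescope to at least $(x-\xi)\ln d$. The additional finished candidates supply another $\xi\ln d$. Lem. D1 applies, and the plan costs at most
$$\Big(\sum_tc_t\beta_t+2\xi\bar C\Big)d\ln d.$$

For the lower bound, take the plan from the second part of Lem. D1. Fix $t$ with $\beta_t>\xi$, and put $x=\beta_t-\xi$. With probability $1-o(1)$, a trace has $P_{t'}<d^{-x}$ for every $t'\le t$. Candidates stopped after at most $t$ blocks therefore contribute $o(d\ln d)$ to $\sum_um_u(x)$. In expectation, at least $(\beta_t-\xi-o(1))\,d\ln d$ candidates must pay $c_t$.

Summing over $t$ and letting $\xi\to0$ proves Thm. 2. □

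### D.3 The price boundary

**Sufficiency.** Suppose $c_j<\alpha_jC$. There are $\xi\in(0,1]$ and $\alpha'>c_j/C$ such that, for all large $d$ and all $u$,
$$\Pr(\iota_j\ge\xi\ln d\mid Y=u)\ge\alpha'.$$
Give weight $(1-\xi)\,d\ln d$ to direct completion and $(\xi/\alpha')\,d\ln d$ to buying check $j$ once. After that check, the true class has posterior $e^{\iota_j}/d$. Hence $m_u(x)\ge(1-\xi)\ln d$ for all $x$, and $m_u(x)\ge\ln d$ for $x\ge1-\xi$. Lem. D1 bounds the leading coefficient by $(1-\xi)C+\xi c_j/\alpha'<C$.

**Necessity.** Fix $\xi\in(0,1)$ and any procedure. Let $M$ bound the number of checks on a candidate. For the observed transcript of check reports, let $X$ be the product of their marginal probabilities $\bar Q_j(R)$, divided by the transcript's true probability.

The numerator is the transcript's probability when each report is drawn independently from its marginal. So $\mathbb EX\le1$. If the procedure does not complete the candidate, Bayes' rule gives its true class the posterior
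$$P=\frac Xd\exp\Big(\sum_{\text{purchased reports}}\iota\Big).$$
Thus a final posterior $P\ge d^{\xi-1}$ requires one of three events:

- The candidate is completed.
- $X\ge d^{\xi/2}$, which has probability at most $d^{-\xi/2}$.
- Some purchased report has $\iota\ge\xi\ln d/(2M)$.

Given the class and all earlier reports, a purchase of check $j$ causes the third event with probability at most $\alpha_j+o(1)$. Uniformly over procedures,
$$\gamma\Pr(P\ge d^{\xi-1})\le\operatorname{cost}(\sigma)+o(1).$$
Sum this over the plan from the second part of Lem. D1, using $x=1-\xi$. This gives $T^*\ge(\gamma(1-\xi)-o(1))\,d\ln d$. Let $\xi\to0$. If no check satisfies $c_j<\alpha_jC$, then $\gamma=C$, which proves Thm. 3. □

For the noisy naming check of Sec. 3.3, $Z$ equals one with probability $\alpha$ and zero otherwise. When $c<\alpha C$, the sufficiency plan works with $\xi=1$ and $\alpha'=\alpha$, matching the lower bound. Otherwise blind completion matches it.

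## E DISCOVERY WITHOUT A POOL

### E.1 Doubling rounds

Take the plan $y$ of App. C.1. By Eqs. (1) and (C1), $\Psi_\kappa=O(T^*)$. First run $(2+\ln\kappa)\,y^L$, one candidate at a time. Then perform rounds $j=1,\dots,\lceil\log_2\ell\rceil$.

In round $j$, run $2y$ on fresh candidates, one at a time. Before discarding each candidate, apply its $(u,\theta_u(2^j))$-continuation for every still-missing $u$ with $\theta_u(2^j)<\pi_u$. At the end of the round, separately collect each missing $u$ with $\theta_u(2^j)=\pi_u$.

A class missing at the start of round $j$ survives it with probability at most $e^{-2^{j+1}}$. By induction, it is missing at the start of round $j$ with probability at most $e^{-2^j}/\kappa$.

Given that $u$ is missing, its expected charge in that round is at most $\theta_u(2^j)$. For separate collection this is immediate. Otherwise, each continuation costs at most $\theta_u(2^j)$ times its success probability, and none is run after the first success. By Eq. (B1), the unconditional charge is at most $I_u(y)/\kappa$.

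Each round therefore costs at most $2\Psi_\kappa$. After the last round, each class is missing with probability at most $1/N$, so the leftovers cost at most $L$. The total is
$$(3+\ln\kappa)L+2\lceil\log_2\ell\rceil\,\Psi_\kappa=O(T^*\ln\ln N).$$

### E.2 The matching construction

Let $k=\lceil\ln d\rceil$. A unit-price preview reveals a uniform pair $(u,j)\in\{1,\dots,d\}\times\{1,\dots,k\}$. Completion then costs $k2^j$ and delivers $u$. Waiting for a pair $(u,1)$ shows that $\pi_u\le dk+2k$. Hence $\ln\ln N\sim\ln\ln d$.

With a pool, preview a $\operatorname{Poisson}(dk)$ number of candidates and complete the cheapest of each class. Collect absent classes separately. A given class has no offer of level at most $j$ with probability $e^{-j}$. Therefore
$$T^*\le dk+d\Big(\sum_{j=1}^kk2^je^{-(j-1)}+(dk+2k)e^{-k}\Big)=O(dk).$$

Without a pool, suppose $M$ classes are missing, and put $x=(d/M)/\log_2(2d/M)$. Value a new class at $kx$. The expected value minus the expected price of any procedure is at most
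$$-1+\frac M{dk}\sum_{j=1}^k(kx-k2^j)_+\le-1+\frac Md\,x\log_2(2d/M)=0.$$
Summing over candidates until the next discovery shows that this stage costs at least $kx$ in expectation. Thus
$$T_{\rm one}\ge dk\sum_{M=1}^d\frac1{M\log_2(2d/M)}=\Omega(dk\ln\ln d).$$
This proves Thm. 4. □
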